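\documentclass[12pt]{article}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathrm{B}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bve}{\bm{\varepsilon}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ol}{\overline}

\begin{document}

\title{On the Degradations between Arikan Transformations of Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Arikan transformation combines independent binary-input discrete memoryless channels (BIDMCs), each used once, by the operations $A_0$ and $A_1$ of polar coding. This paper asks when one such transformation $F$ is a degradation of another one $G$ for every choice of symmetric underlying channels. It is necessary that $G$ recover its input under every erasure pattern under which $F$ does. We prove that this condition is also sufficient if every $A_1$ in $G$ has an operand free of $A_1$ and, using a theorem of Das and Rice, if there are at most seven channels. For arbitrary $F$ and $G$, we prove that it is equivalent to the corresponding inequality between the smallest crossover probabilities. Whether it always gives a degradation remains open. As consequences, recognizing these degradations is coNP-hard, and no finite list of them generates the others by substitution. In contrast, for the synthetic channels of polar codes over non-identical and arbitrarily permuted channels, we show that the two known rules already give all comparable pairs of indices.
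\end{abstract}
\vspace{1ex}
{\noindent\small{\bf Keywords:} Polar code; Arikan transformation; degradation; erasure pattern; read-once formula; partial order}

\section{Introduction}

Polar codes \cite{Arikan09} are built from two operations on binary-input discrete memoryless channels (BIDMCs), the check-node operation $A_0$ and the variable-node operation $A_1$. Jiao, Cheng, Tang and Xu \cite{Jiao25} studied arbitrary compositions of these operations on independent, possibly different channels, and named them Arikan transformations. They showed that on symmetric channels both operations are commutative, associative and monotone under degradation, and they expressed them through two operations $\star$ and $\diamond$ on crossover probabilities. We write $W\wedge W'$ for $A_0(W,W')$ and $W\vee W'$ for $A_1(W,W')$. The notation $W'\preccurlyeq W$ means that $W'$ is a degradation of $W$.

Some Arikan transformations are degradations of others, whatever the symmetric underlying channels are. The familiar examples are
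\begin{gather}
W_1\wedge W_2\preccurlyeq W_1\vee W_2,\label{mix}\\
(W_1\wedge W_2)\vee(W_3\wedge W_4)\preccurlyeq(W_1\vee W_3)\wedge(W_2\vee W_4).\label{medial}
\end{gather}
They yield the partial order on synthetic channels due to Sch\"urch \cite{Schurch16} and Bardet et al.\ \cite{Bardet16}, which reduces the cost of code construction \cite{Mondelli19}. Further orders for identical copies of one channel are studied in \cite{Wu19}, \cite{Wang23}. Here we ask for all relations $F\preccurlyeq G$ of the same kind as (\ref{mix}) and (\ref{medial}).

There is an obvious test. Let each underlying channel be either noiseless or completely noisy. Then $G$ must be noiseless whenever $F$ is, and we write $F\leq G$ for this condition. One would not expect the test to be decisive. The usual comparisons of general channels with erasure channels (cf.\ \cite{PW20}, \cite{RP19}) use different erasure probabilities for the upper and the lower bound. They therefore do not compare $F$ and $G$ over the same channels. For general linear codes the test is in fact insufficient, as an example of length five will show.

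Call $G$ \emph{thin} if each $\vee$ in it has an operand in which $\vee$ does not occur. Our main results are the following.
\begin{enumerate}
\item If $G$ is thin and $F$ is arbitrary, then $F\preccurlyeq G$ holds for all symmetric channels if and only if $F\leq G$ (Theorem~\ref{thin}). The same is true for all $F,G$ on at most seven channels (Corollary~\ref{seven}).
\item For arbitrary $F$ and $G$, the smallest crossover probability in $F$ is always at least that in $G$ if and only if $F\leq G$ (Theorem~\ref{top}). This determines all inequalities on $[0,1/2]$ between expressions in $\star$ and $\diamond$ in which no variable is repeated.
\item Deciding $F\preccurlyeq G$ is coNP-hard (Corollary~\ref{hard}), and no finite list of such relations generates all of them by substitution (Theorem~\ref{basis}).
\item For polar codes over non-identical channels, the order of \cite{Schurch16}, \cite{Bardet16} cannot be enlarged, even if the channels may be permuted differently on the two sides (Theorem~\ref{polar}).
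\end{enumerate}
To our knowledge, even the three-channel case
\begin{equation}\label{switch}
W_1\wedge(W_2\vee W_3)\preccurlyeq(W_1\wedge W_2)\vee W_3
\end{equation}
of the first result has not been recorded.

The Boolean relation $F\leq G$ is well known in proof theory, where it is called a linear inference, and (\ref{mix}), (\ref{medial}), (\ref{switch}) are called mix, medial and switch. Stra{\ss}burger \cite{Str12} obtained from the pigeonhole principle an inference that these rules do not generate. Das and Stra{\ss}burger \cite{DS16} showed that linear inferences have no polynomial-time basis unless $\mathrm{NP}=\mathrm{coNP}$, and Das and Rice \cite{DR23} found the smallest inferences independent of switch and medial. These results say nothing about noisy channels by themselves. Theorem~\ref{thin} supplies the connection.

Section~\ref{sec2} fixes the notation and represents Arikan transformations by linear encoders. Section~\ref{sec3} proves the first two theorems. Section~\ref{sec4} treats the derivation of degradations from one another, and Section~\ref{sec5} treats polar codes. Section~\ref{sec6} concludes and states what is left open.

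\section{Arikan Transformations and Erasure Patterns}\label{sec2}

All BIDMCs have uniform input in $\mathbb{F}_2$ and a finite output alphabet. We have $W'\preccurlyeq W$ if $W'$ is obtained by passing the output of $W$ through some channel, and $W'\cong W$ if each is a degradation of the other. The binary symmetric channel (BSC) with crossover probability $\ve$ is denoted by $\B(\ve)$, and $\ol{\ve}=1-\ve$. The random switching channel (RSC) $\sum_iq_iW_i$ uses $W_i$ with probability $q_i$ and reveals $i$. A BIDMC is \emph{symmetric} if it is equivalent to an RSC of BSCs, whose crossover probabilities we take in $[0,1/2]$. We write $[n]=\{0,\ldots,n-1\}$.

Suppose that $u_0+u_1$ and $u_1$ are sent over independent channels $W_0$ and $W_1$, with outputs $y_0$ and $y_1$. Then $W_0\wedge W_1$ is the channel $u_0\mapsto(y_0,y_1)$, and $W_0\vee W_1$ is the channel $u_1\mapsto(y_0,y_1,u_0)$. We use the following facts from \cite[Theorems 4, 5 and Lemmas 4, 5]{Jiao25}.
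\begin{itemize}
\item Both operations preserve $\preccurlyeq$ and distribute over RSCs in each argument.
\item On symmetric channels, both are commutative and associative up to $\cong$. The channel $\B(0)$ is neutral for $\wedge$ and absorbing for $\vee$, while $\B(1/2)$ is neutral for $\vee$ and absorbing for $\wedge$.
\item Let $a\star b=\ol{a}b+a\ol{b}$ and $a\diamond b=ab/(ab+\ol{a}\,\ol{b})$. Then, omitting terms of weight zero,
\begin{equation}\label{bsc}
\begin{gathered}
\B(a)\wedge\B(b)\cong\B(a\star b),\\
\B(a)\vee\B(b)\cong(a\star\ol{b})\B(a\diamond b)+(a\star b)\B(a\diamond\ol{b}).
\end{gathered}
\end{equation}
\end{itemize}

\subsection{Formulas and Laws}

A \emph{formula} over a finite set $E$ of variables is an expression in $\wedge$ and $\vee$ in which each variable occurs at most once. Substituting independent symmetric BIDMCs $\bW=(W_e)_{e\in E}$ in a formula $F$ gives the Arikan transformation $F(\bW)$. If $F(\bW)\preccurlyeq G(\bW)$ for all such $\bW$, we write $F\preccurlyeq G$ and call this relation a \emph{law}.

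A set $U\subseteq E$ is \emph{true} for $F$ if $F$, read as a Boolean formula, is satisfied when exactly the variables in $U$ are true. Otherwise $U$ is \emph{false}, and $E\setminus U$ is called a \emph{cut}. Take $W_e=\B(0)$ for $e\in U$ and $W_e=\B(1/2)$ for $e\notin U$. Then $F(\bW)$ is equivalent to $\B(0)$ if $U$ is true and to $\B(1/2)$ if $U$ is false. Thus $F\leq G$ means that every true set of $F$ is true for $G$, and
\begin{equation}\label{nec}
F\preccurlyeq G\ \Longrightarrow\ F\leq G.
\end{equation}

Two variables occurring in $F$ are \emph{$\wedge$-linked} or \emph{$\vee$-linked} according to the outermost operation of the smallest subformula containing both. The following properties are classical (see \cite{GG11}).
\begin{itemize}
\item[(R1)] The minimal true sets are the maximal sets of pairwise $\wedge$-linked variables. The minimal cuts are the maximal sets of pairwise $\vee$-linked variables.
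\item[(R2)] Neither the $\vee$-links nor the $\wedge$-links induce a path on four variables.
\item[(R3)] Formulas with the same true sets agree up to commutativity and associativity.
\end{itemize}
By (\ref{nec}) and (R3), commutativity and associativity account for all equivalences between formulas. We shall see that the degradations are much richer.

\subsection{Linear Schemes}

A \emph{linear scheme} on $E$ is a pair $S=(C,c)$, where $C$ is a subspace of $\mathbb{F}_2^E$ and $c\in\mathbb{F}_2^E$. It encodes a bit $u$ as a uniformly chosen word $x\in uc+C$. For $\bve\in[0,1/2]^E$, let $S(\bve)$ be the channel $u\mapsto y=x+\xi$, where the noise bits $\xi_e$ are independent and $\Pr(\xi_e=1)=\ve_e$.

A set $U$ is \emph{blind} for $S$ if the restriction $x_U$ is independent of $u$. Equivalently, some word of $c+C$ vanishes on $U$. We write $S\leq G$ if every false set of the formula $G$ is blind for $S$. We also write $F(\bve)$ for $F(\bW)$ with $W_e=\B(\ve_e)$, and $\mathbf{1}_e$ for the $e$th unit vector.

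The scheme in the next lemma is the secret sharing scheme of Benaloh and Leichter \cite{BL88}.

\begin{lemma}\label{scheme}
For each formula $F$ over $E$ there is a linear scheme $S_F$ with $S_F(\bve)\cong F(\bve)$ for all $\bve$. Its blind sets are the false sets of $F$.
\end{lemma}
\begin{proof}
For a variable $e$, take $(\{0\},\mathbf{1}_e)$. Let $F_0,F_1$ be formulas over the two parts of a partition of $E$, with schemes $(C_0,c_0)$ and $(C_1,c_1)$. By the definition of $\wedge$, the formula $F_0\wedge F_1$ has the scheme
\begin{equation}\label{and}
C=(C_0\times C_1)+\mathbb{F}_2(c_0,c_1),\qquad c=(c_0,0).
\end{equation}
For $F_0\vee F_1$ take $C=C_0\times C_1$ and $c=(c_0,c_1)$, since the receiver knows $u_0$ and can subtract $u_0c_0$ from $y_0$. The last assertion follows by taking $\bve\in\{0,1/2\}^E$.
\end{proof}

Revealing a blind set leaves a linear scheme on any set of the other coordinates.

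\begin{lemma}\label{reveal}
Let $R$ be blind for $S=(C,c)$, and let $D\subseteq E\setminus R$. Choose $\tilde c\in c+C$ with $\tilde c_R=0$, and let $S'=(C',\tilde c_D)$, where $C'=\{x_D:x\in C,\ x_R=0\}$. Then the channel $u\mapsto(x_R,y_D)$ is equivalent to $S'(\bve_D)$. Moreover, $U\subseteq D$ is blind for $S'$ if and only if $U\cup R$ is blind for $S$.
\end{lemma}
\begin{proof}
Write $C=C^0\oplus C^1$, where $C^0$ consists of the words of $C$ vanishing on $R$. Then $x=u\tilde c+x^0+x^1$ with $x^i$ uniform in $C^i$ and $u,x^0,x^1$ independent. Knowing $x_R$ is the same as knowing $x^1$. Subtracting $x^1_D$ from $y_D$ gives the output of $S'(\bve_D)$, and $x^1$ is independent of the pair formed by $u$ and this output. This proves the equivalence. The second assertion holds because $\tilde c_D+C'=\{x_D:x\in c+C,\ x_R=0\}$.
\end{proof}

\section{Comparisons Decided by Erasure Patterns}\label{sec3}

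In this section we compare a formula $G$ with all linear schemes $S\leq G$, and not only with those of the form $S_F$. This permits an induction on $G$ alone.

\subsection{Degradations of Thin Formulas}

We need two lemmas on binary noise. The first one moves the parity of a noise vector onto a single random coordinate.

\begin{lemma}\label{parity}
Let $\xi=(\xi_e)_{e\in P}$ be independent bits, where $P\neq\emptyset$. There are a random vector $m\in\mathbb{F}_2^P$, a random index $J\in P$ and a bit $\theta$ independent of $(m,J)$ such that $m+\theta\mathbf{1}_J$ is distributed as $\xi$, and $\theta$ is distributed as $\sum_{e\in P}\xi_e$.
\end{lemma}
\begin{proof}
For $|P|=1$ take $m=0$. Let $P=P'\cup\{e\}$, and let $(m',J',\theta')$ be given for $P'$, independently of $\xi_e$. Choose $\theta,s^0,s^1$ independently of each other and of $(m',J')$ as follows. The bit $\theta$ is distributed as $\theta'+\xi_e$. The pair $s^b\in\mathbb{F}_2^2$ is distributed as $(\theta',\xi_e)$ conditioned on $\theta'+\xi_e=b$; if this event has probability zero, $s^b$ is any pair of parity $b$.

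Then $s^\theta=s^0+\theta(s^0+s^1)$ is distributed as $(\theta',\xi_e)$, and $s^0+s^1$ is $(1,0)$ or $(0,1)$. Put $J=J'$ in the first case and $J=e$ in the second. With $m=m'+s^0_1\mathbf{1}_{J'}+s^0_2\mathbf{1}_e$ we obtain
\[
m+\theta\mathbf{1}_J=m'+s^\theta_1\mathbf{1}_{J'}+s^\theta_2\mathbf{1}_e,
\]
which is distributed as $\xi$.
\end{proof}

The second lemma says that the best use of one more BSC is to send the input itself. The same observation underlies the composition theorem for differential privacy \cite{KOV17}.

\begin{lemma}\label{onebit}
Let $u,z,b$ be jointly distributed, where $u$ and $b$ are bits, and let $\theta$ be a bit independent of them. Then $u\mapsto(z,b+\theta)$ is a degradation of $u\mapsto(z,u+\theta)$.
\end{lemma}
\begin{proof}
For each $z$, the kernel $\Pr(b\,|\,u,z)$ is a mixture of the four maps $b=0$, $b=1$, $b=u$ and $b=u+1$, with weights depending only on $z$. Given $(z,u+\theta)$, choose one of these maps with its weight. For the last two maps, output $u+\theta$ or $u+\theta+1$, respectively. For a constant map, output the constant plus a fresh copy of $\theta$. Together with $z$, this output has the required distribution given $u$.
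\end{proof}

Up to commutativity, a thin formula is a variable, or $G_0\wedge G_1$ with $G_0,G_1$ thin, or $G_0\vee\bigwedge_{e\in P}e$ with $G_0$ thin. Thin formulas may have any number of alternations between $\wedge$ and $\vee$. With suitable brackets they include all formulas of the form $\bigwedge\bigvee\bigwedge$.

\begin{theorem}\label{thin}
Let $G$ be a thin formula over $E$.
\begin{enumerate}
\item If a linear scheme $S$ satisfies $S\leq G$, then $S(\bve)\preccurlyeq G(\bve)$ for all $\bve\in[0,1/2]^E$.
\item For any formula $F$ over $E$, we have $F\preccurlyeq G$ if and only if $F\leq G$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove the first assertion by induction on $G$. Let $S=(C,c)$.

Suppose that $G$ is a variable $e$. Then $R=E\setminus\{e\}$ is blind, and $S(\bve)$ is a degradation of $u\mapsto(x_R,y_e)$. By Lemma~\ref{reveal}, the latter is equivalent to the channel of a scheme of length one, hence to $\B(\ve_e)$ or $\B(1/2)$. Both are degradations of $\B(\ve_e)$.

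Suppose that $G=G_0\wedge G_1$, where $G_i$ is over $E_i$ and $E_0,E_1$ partition $E$. Both $E_0$ and $E_1$ are blind. Let $S_i=(C_i,c_i)$ be the scheme of Lemma~\ref{reveal} with $D=E_i$ and $R=E_{1-i}$. If $U\subseteq E_i$ is false for $G_i$, then $U\cup E_{1-i}$ is false for $G$. Hence $S_i\leq G_i$.

The words $(c_0,0)$ and $(0,c_1)$ lie in $c+C$, so their sum lies in $C$. Also $C_0\times C_1\subseteq C$. Therefore the scheme (\ref{and}) formed from $S_0$ and $S_1$ encodes $u$ as a word of $uc+C$. Adding an independent uniform word of $C$ to its output produces the output of $S(\bve)$. By induction,
\[
S(\bve)\preccurlyeq S_0(\bve_{E_0})\wedge S_1(\bve_{E_1})\preccurlyeq G(\bve).
\]

Suppose finally that $G=G_0\vee\bigwedge_{e\in P}e$, where $G_0$ is over $D=E\setminus P$. Write the noise on $P$ as $m+\theta\mathbf{1}_J$ according to Lemma~\ref{parity}, so that $\Pr(\theta=1)=\delta:=\star_{e\in P}\ve_e$. The pair $(m,J)$ is independent of $(u,x,\xi_D,\theta)$. Hence it suffices to prove the degradation conditionally on each value of $(m,J)$, and then to average the intermediate channels.

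Fix such a value, and put $R=P\setminus\{J\}$ and $z=(x_R,y_D)$. The output $y$ is a function of $(z,x_J+\theta)$. By Lemma~\ref{onebit}, the conditional channel is a degradation of $u\mapsto(z,u+\theta)$. If $U\subseteq D$ is false for $G_0$, then $U\cup R$ is false for $G$, because it misses $J$. In particular $R$ is blind, and Lemma~\ref{reveal} shows that $u\mapsto z$ is equivalent to $S'(\bve_D)$ for a scheme $S'\leq G_0$. By induction, $u\mapsto z$ is a degradation of $G_0(\bve_D)$. As $\theta$ is independent of $(u,z)$, the channel $u\mapsto(z,u+\theta)$ is a degradation of $\B(\delta)\vee G_0(\bve_D)\cong G(\bve)$. This finishes the induction.

For the second assertion, let $F\leq G$. Then $S_F\leq G$ by Lemma~\ref{scheme}, so $F(\bve)\preccurlyeq G(\bve)$ for all $\bve$. For general symmetric $\bW$, expand each $W_e$ as an RSC of BSCs. Then $F(\bW)$ and $G(\bW)$ are equivalent to RSCs, with the same weights, of channels $F(\bve)$ and $G(\bve)$. Degrading each sub-channel separately gives $F(\bW)\preccurlyeq G(\bW)$. The converse is (\ref{nec}).
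\end{proof}

The formula $G$ in Theorem~\ref{thin} cannot be replaced by an arbitrary linear scheme. To see this, let $v,w$ be independent uniform bits, let $S$ encode $u$ as
\[
x=(v,\ u+v,\ v+w,\ u+w,\ w),
\]
and let $F=e_1\wedge(e_2\vee((e_3\vee e_5)\wedge e_4))$. The scheme $S_F$ differs from $S$ only in that its last symbol is $v+w$. Under $S$ we have $u=x_1+x_2=x_1+x_3+x_4=x_4+x_5$, so every true set of $F$ determines $u$.

Take $\ve_1=\ve_2=\ve_3=1/3$ and $\ve_4/\ol{\ve_4}=t=\sqrt{2/3}$. Up to translation by a codeword, the first four outputs are $0000$ or $0001$, with likelihood ratios $(3+2t)/(2+2t)$ and $(2+3t)/(2+2t)$. So these outputs form an RSC of $\B(\delta_0)$ and $\B(\delta_1)$ with $\delta_0<\delta_1<1/2$. Given $0001$, the posterior distributions of $(u,w)$ and $(u,v+w)$ are proportional to
\[
\begin{pmatrix}3t&2\\2&2t\end{pmatrix}\quad\text{and}\quad
\begin{pmatrix}2+8t&4+t\\4+4t&2+2t\end{pmatrix},
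\]
which have ranks one and two. Hence the fifth output splits the component $\B(\delta_1)$ under $S_F$, but not under $S$.

Let $\ve_5<1/2$ be so close to $1/2$ that the pieces of $\B(\delta_0)$ keep crossover probabilities below $\delta_1$. Consider the mean of $\min\{p,\ol p,\delta_1\}$, where $p$ is the posterior probability of $u=1$. The fifth output leaves this mean unchanged under $S$ and strictly lowers it under $S_F$. By Jensen's inequality a degradation cannot lower the mean of a concave function of $p$. Thus $F(\bve)\not\preccurlyeq S(\bve)$.

\subsection{Smallest Crossover Probabilities of Arbitrary Formulas}

For a symmetric BIDMC $W$, let $\ve_{\min}(W)$ be the smallest crossover probability that has positive weight in its RSC form. Its largest likelihood ratio is then $\ol{\ve_{\min}(W)}/\ve_{\min}(W)$. Let $F[\bve]$ be the number obtained from a formula $F$ by substituting $\ve_e$ for $e$, $\star$ for $\wedge$ and $\diamond$ for $\vee$. Both operations are continuous and nondecreasing on $[0,1/2]^2$, and in (\ref{bsc}) the component $\B(a\diamond b)$ is at least as reliable as $\B(a\diamond\ol b)$. Therefore
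\begin{equation}\label{emin}
\ve_{\min}(F(\bW))=F[(\ve_{\min}(W_e))_{e\in E}].
\end{equation}

Let $\mathcal{N}_G$ be the linear span of those real functions on $\mathbb{F}_2^E$ that depend only on the coordinates in one false set of $G$. The next lemma approximates the noise distribution by an element of this space.

\begin{lemma}\label{sandwich}
Let $G$ be any formula over $E$, let $\bve\in(0,1/2)^E$ and $\gamma=G[\bve]$, and let $\mu$ be the probability mass function of the noise $\xi$. There is $\nu\in\mathcal{N}_G$ such that $\gamma\nu\leq\mu\leq\ol\gamma\nu$ at every point.
\end{lemma}
\begin{proof}
If $G$ is a variable $e$, take for $\nu$ the mass function of $\xi_{E\setminus\{e\}}$. Otherwise let $G_0,G_1$ be the operands of $G$, over the parts $E_0,E_1$ of a partition of $E$. Let $\gamma_i,\mu_i,\nu_i$ be the corresponding objects, given by induction. Then $\mu=\mu_0\mu_1$, $0<\gamma_i<1/2$ and $\nu_i>0$, and $r_i=\mu_i/\nu_i$ takes values in $[\gamma_i,\ol{\gamma_i}]$.

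If $G=G_0\vee G_1$, put $\nu=(\gamma_0\gamma_1+\ol{\gamma_0}\,\ol{\gamma_1})\nu_0\nu_1$. The union of a false set of $G_0$ and a false set of $G_1$ is false for $G$, so $\nu\in\mathcal{N}_G$. The ratio $\mu/\nu$ lies between $\gamma_0\diamond\gamma_1=\gamma$ and $\ol\gamma$.

If $G=G_0\wedge G_1$, then $\gamma=\gamma_0\ol{\gamma_1}+\ol{\gamma_0}\gamma_1$ and $\ol\gamma=\gamma_0\gamma_1+\ol{\gamma_0}\,\ol{\gamma_1}$. At the corners of the rectangle $[\gamma_0,\ol{\gamma_0}]\times[\gamma_1,\ol{\gamma_1}]$ prescribe the values
\begin{align*}
\lambda(\gamma_0,\gamma_1)&=\gamma_0\gamma_1/\ol\gamma,&
\lambda(\ol{\gamma_0},\ol{\gamma_1})&=\ol{\gamma_0}\,\ol{\gamma_1}/\ol\gamma,\\
\lambda(\gamma_0,\ol{\gamma_1})&=\gamma_0\ol{\gamma_1}/\gamma,&
\lambda(\ol{\gamma_0},\gamma_1)&=\ol{\gamma_0}\gamma_1/\gamma.
\end{align*}
The two values on each diagonal add up to $1$. Hence the four values extend to an affine function $\lambda(r_0,r_1)=a+a_0r_0+a_1r_1$. The inequalities $\gamma\lambda\leq r_0r_1\leq\ol\gamma\lambda$ hold at the corners. They are affine in each variable separately, so they hold on the whole rectangle. Thus
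\[
\nu=\nu_0\nu_1\lambda(r_0,r_1)=a\nu_0\nu_1+a_0\mu_0\nu_1+a_1\nu_0\mu_1
\]
satisfies the required bounds. If $U\subseteq E_i$ is false for $G_i$, then $U\cup E_{1-i}$ is false for $G$. So each of the three terms belongs to $\mathcal{N}_G$.
\end{proof}

\begin{theorem}\label{top}
For arbitrary formulas $F,G$ over $E$, the following are equivalent.
\begin{enumerate}
\item $F\leq G$.
\item $F[\bve]\geq G[\bve]$ for all $\bve\in[0,1/2]^E$.
\item $\ve_{\min}(F(\bW))\geq\ve_{\min}(G(\bW))$ for all symmetric $\bW$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assertions 2 and 3 are equivalent by (\ref{emin}), and assertion 1 is the restriction of assertion 2 to $\{0,1/2\}^E$. It remains to derive 2 from 1. By continuity we may assume $\bve\in(0,1/2)^E$.

Take $\gamma,\mu,\nu$ from Lemma~\ref{sandwich}, and encode $u$ as $x$ by $S_F$. Every false set of $G$ is blind for $S_F$, so for each fixed $y$ the number $\kappa(y)=\mathbb{E}[\nu(y+x)\,|\,u]$ does not depend on $u$. Since $\Pr(y\,|\,u)=\mathbb{E}[\mu(y+x)\,|\,u]$, we get
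\[
\gamma\kappa(y)\leq\Pr(y\,|\,u)\leq\ol\gamma\kappa(y)\qquad\text{for }u=0,1.
\]
Thus no likelihood ratio of $F(\bve)$ exceeds $\ol\gamma/\gamma$. By (\ref{emin}) this means $F[\bve]\geq\gamma=G[\bve]$.
\end{proof}

\section{Derivations of Laws}\label{sec4}

\subsection{Small Laws and the Decision Problem}

Das and Rice \cite[Theorem 2.9]{DR23} proved the following with the aid of a computer. If $F\leq G$ and $|E|\leq 7$, then $F$ can be rewritten into $G$ by applying (\ref{medial}) and (\ref{switch}) to subformulas, together with commutativity, associativity and the rules for the constants true and false.

\begin{corollary}\label{seven}
For formulas over at most seven variables, $F\preccurlyeq G$ if and only if $F\leq G$.
\end{corollary}
\begin{proof}
The right sides of (\ref{medial}) and (\ref{switch}) are thin, so both are laws by Theorem~\ref{thin}. Read true and false as $\B(0)$ and $\B(1/2)$. By the facts recalled in Section~\ref{sec2}, each rewriting step then replaces a channel by one of which it is a degradation.
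\end{proof}

With eight variables new laws appear. The inference (1.3) of \cite{DR23} cannot be obtained by such rewriting, but its right side is thin. Theorem~\ref{thin} therefore gives the law
\begin{multline*}
((w\wedge w')\vee(x\wedge x'))\wedge((y\wedge y')\vee(z\wedge z'))\\
\preccurlyeq(w\wedge y)\vee\big((x\vee(w'\wedge z'))\wedge((x'\wedge y')\vee z)\big).
\end{multline*}

\begin{corollary}\label{hard}
Deciding whether $F\preccurlyeq G$ is coNP-complete for thin $G$, and hence coNP-hard in general.
\end{corollary}
\begin{proof}
For thin $G$ the problem is to decide $F\leq G$, which is in coNP. By \cite[Theorem 3]{Koz18}, deciding $F\leq G$ is coNP-hard already when $F$ has the form $\bigwedge\bigvee\bigwedge$ and $G=\bigvee_i(e_i\wedge e_i')$. This $G$ is thin.
\end{proof}

\subsection{Nonexistence of a Finite Basis}

Let $f\preccurlyeq g$ be a law over at most $r$ variables, and let $K_1,\ldots,K_s$, with $s\leq r$, be formulas with pairwise disjoint variables, one for each variable of the law. An \emph{$r$-step} turns a formula into another formula by replacing a subformula $f(K_1,\ldots,K_s)$ with $g(K_1,\ldots,K_s)$. Commutativity and associativity may be used freely. A law $F\preccurlyeq G$ over $E$ is \emph{$r$-derivable} if a sequence of $r$-steps between formulas over $E$ leads from $F$ to $G$.

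We use the encoding of the pigeonhole principle from \cite{Str12}. There is a variable $e_{i,j,l}$ for each hole $j\in[n]$ and each ordered pair of distinct pigeons $i,l\in[n+1]$. Put
\begin{equation}\label{php}
F_i=\bigvee_{j\in[n]}\bigwedge_{l\neq i}e_{i,j,l},\qquad
F=\bigwedge_{i\in[n+1]}F_i,\qquad
G=\bigvee_{j\in[n]}\bigvee_{i<l}(e_{i,j,l}\wedge e_{l,j,i}).
\end{equation}
The variables of $F_i$ form \emph{block} $i$, and those with given $i$ and $j$ form \emph{cell} $(i,j)$. A placement of the pigeons in the holes \emph{occupies} cell $(i,j)$ if it puts $i$ in $j$. Every placement puts two pigeons in one hole, so $F\leq G$.

A pigeon $p$ is \emph{intact} for a formula $H$ if the Boolean value of $H$ depends on block $p$ only through the value of $F_p$.

\begin{lemma}\label{rigid}
Let $F,G$ be given by (\ref{php}), and let $H$ be a formula with $F\leq H\leq G$. If at least five pigeons are intact for $H$, then $H$ has the same true sets as $F$.
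\end{lemma}
\begin{proof}
Note that $n\geq4$. All links below refer to $H$. Call $e_{i,j,l}$ \emph{free} if $l$ is intact. We determine the links in six steps.

(a) \emph{If $j\neq j'$ and $l\neq l'$, then $e_{i,j,l}$ and $e_{i,j',l'}$ occur in $H$ and are $\vee$-linked.}
Choose a bijection $\pi$ from the holes to the pigeons other than $i$ with $\pi(j)=l$ and $\pi(j')=l'$. Let $T=\{e_{i,h,\pi(h)}:h\in[n]\}$. Let $U$ consist of the cells $(\pi(h),h)$ and of block $i$ with $T$ removed. Then $U$ is false for $G$, hence for $H$. Adding any one element of $T$ makes it true for $F$, hence for $H$. So a minimal cut of $H$ disjoint from $U$ contains $T$, and (R1) applies.

(b) \emph{Distinct free variables $e_{i,j,p}$ and $e_{i',j',p'}$ are $\wedge$-linked if they are in one cell, or if $i\neq i'$ and $j\neq j'$.}
Choose an intact pigeon $q\notin\{i,i',p,p'\}$. Place the other pigeons in distinct holes, with $i$ in $j$ and $i'$ in $j'$, and place $q$ anywhere. The union $U$ of the occupied cells is true for $H$. Remove $e_{i,j,p}$ from $U$, then move $p$ to $j$ and $q$ to the former hole of $p$. The two moves do not change the value of $H$. After them only $i$ and $p$ share a hole, and $e_{i,j,p}$ is missing, so $G$ is false. Thus $U\setminus\{e_{i,j,p}\}$ is false for $H$. The same holds for $e_{i',j',p'}$, so a minimal true subset of $U$ contains both variables.

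(c) \emph{Free variables of different blocks are $\wedge$-linked.}
By (b), we may assume that they are $a$ in cell $(i,j)$ and $b$ in cell $(i',j)$. Take $j,j_1,j_2$ distinct. By (a) there are free variables $a'$ in cell $(i,j_1)$ and $b'$ in cell $(i',j_2)$ that are $\vee$-linked to $a$ and $b$, respectively. If $a$ and $b$ were $\vee$-linked, then by (b) the sequence $a',a,b,b'$ would be an induced path of $\vee$-links, contrary to (R2).

(d) \emph{Every variable $a=e_{i,j,l}$ is $\wedge$-linked to all other free variables of its cell, and to some free variable of each other block.}
Place $i$ and $l$ in $j$, and every other pigeon alone in a hole. By (b), (c) and (R1), the free variables of the occupied cells lie in one minimal true set $U$ of $H$. By (a), every variable of an unoccupied cell is $\vee$-linked to one of them. So $U$ lies within the occupied cells. As $U$ is true for $G$, it contains $a$, and the claim follows.

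(e) \emph{Any two variables of different blocks are $\wedge$-linked.}
Let $a$ be in block $i$, and let $i'\neq i$. By (a), some free $a'$ in block $i$ is $\vee$-linked to $a$. Also by (a), the $\vee$-links connect the free variables of block $i'$. Suppose that $a$ is $\vee$-linked to one of the latter. By (d) and connectedness, block $i'$ then contains $\vee$-linked free variables $b,b'$ such that $a$ is $\vee$-linked to $b$ but not to $b'$. By (c), the sequence $a',a,b,b'$ contradicts (R2). So every variable is $\wedge$-linked to all free variables of the other blocks.

Now suppose that $a$ is $\vee$-linked to an arbitrary $b$ in block $i'$. Choose a free $b'$ in that block that is $\vee$-linked to $b$. Again $a',a,b,b'$ contradicts (R2).

(f) \emph{Within one block, two variables are $\wedge$-linked exactly when they are in one cell.}
For different cells, by (a) it remains to consider $e_{i,j,l}$ and $e_{i,j',l}$ with $j\neq j'$. Choose distinct intact $p,p'\notin\{i,l\}$. If the two variables were $\wedge$-linked, then by (a) and (d) the sequence $e_{i,j,p},e_{i,j,l},e_{i,j',l},e_{i,j',p'}$ would be an induced path of $\wedge$-links. So variables in different cells of a block are $\vee$-linked.

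For $e_{i,j,l}$ and $e_{i,j,l'}$ with $l\neq l'$, take the minimal cut found in (a) for a bijection with $\pi(j)=l$. By (e) it lies in block $i$, so it equals $T$. If the two variables were $\vee$-linked, then $e_{i,j,l'}$ would be $\vee$-linked to all of $T$, contrary to the maximality in (R1).

By (e) and (f), the links of $H$ are those of $F$. The lemma follows from (R1).
\end{proof}

\begin{theorem}\label{basis}
For $n\geq5$, the formulas in (\ref{php}) satisfy $F\preccurlyeq G$, and this law is not $(n-4)$-derivable. In particular, no finite set of laws generates all laws by such steps.
\end{theorem}
\begin{proof}
Since $G$ is thin and $F\leq G$, Theorem~\ref{thin} gives $F\preccurlyeq G$. Suppose that a sequence of $(n-4)$-steps leads from $F$ to $G$. By (\ref{nec}), each formula $H$ in it satisfies $F\leq H\leq G$. As $F$ and $G$ have different true sets, there is a first step that changes the true sets. By (R3), this step starts from $F$ up to commutativity and associativity, so every $F_p$ is a subformula before the step. Let $H$ be its result.

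Two subformulas are either nested or disjoint. If $F_p$ is disjoint from the replaced subformula, or lies inside one of $K_1,\ldots,K_s$, then $p$ is intact for $H$. Otherwise $F_p$ contains one of $K_1,\ldots,K_s$, and this happens for at most $s\leq n-4$ pigeons. So at least five of the $n+1$ pigeons are intact. By Lemma~\ref{rigid} the step does not change the true sets, a contradiction.
\end{proof}

\section{Degradations between Synthetic Channels in Polar Codes}\label{sec5}

Let $|E|=2^k$ and $\alpha=\alpha_1\cdots\alpha_k\in\{0,1\}^k$. A formula over $E$ has \emph{shape} $\alpha$ if it is a complete binary tree of height $k$ whose operations at height $t$ are $\wedge$ for $\alpha_t=0$ and $\vee$ for $\alpha_t=1$. The variables may be assigned to the leaves in any order. Such a formula is the synthetic channel of index $\alpha$ in a polar code whose $2^k$ underlying channels have been permuted arbitrarily. For identical underlying channels it is the channel $A_\alpha(W)$ of \cite{Jiao25}.

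We use the following theorem of Haxell \cite{Hax95}, \cite{Hax11}. Let the vertices of a finite graph be partitioned into nonempty classes, and suppose that one cannot choose pairwise nonadjacent vertices, one from each class. Then, for some $m\geq1$, there are $m$ classes and a set $X$ of at most $2(m-1)$ vertices such that every vertex of these classes has a neighbor in $X$.

Condition 3 below is the order of \cite{Schurch16}, \cite{Bardet16}, and its sufficiency is essentially their result. The new part is its necessity for all permutations.

\begin{theorem}\label{polar}
For $\alpha,\beta\in\{0,1\}^k$ and $|E|=2^k$, the following are equivalent.
\begin{enumerate}
\item There are formulas $F,G$ over $E$ of shapes $\alpha,\beta$ with $F\preccurlyeq G$.
\item There are formulas $F,G$ over $E$ of shapes $\alpha,\beta$ with $F\leq G$.
\item $\alpha_1+\cdots+\alpha_j\leq\beta_1+\cdots+\beta_j$ for $1\leq j\leq k$.
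\end{enumerate}
\end{theorem}
\begin{proof}
Assertion 1 implies assertion 2 by (\ref{nec}).

Assume assertion 3. For each $s$ up to the weight of $\alpha$, the $s$th one of $\beta$ occurs no later than the $s$th one of $\alpha$. So $\beta$ is obtained from $\alpha$ by replacements $01\to10$ and $0\to1$. Each replacement is realized by applying (\ref{medial}) or (\ref{mix}) to all subformulas of one height. This gives assertion 1.

It remains to show that assertion 2 fails if assertion 3 does. Choose $j$ such that $a=\alpha_1+\cdots+\alpha_j$ exceeds $b=\beta_1+\cdots+\beta_j$. Let $F,G$ be any formulas of shapes $\alpha,\beta$, and form the following graph. Each subformula of $F$ of height $j$ gives a class, whose vertices are its minimal true sets. Each subformula of $G$ of height $j$ gives a class, whose vertices are its minimal cuts. A true set and a cut are adjacent if they intersect, and there are no other edges.

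A minimal true set of a subformula is found by descending into both operands at each $\wedge$ and into one operand at each $\vee$. Making these choices by fair coins puts weights of total $1$ on each class of $F$. Each of these true sets has $2^{j-a}$ elements, and those containing a given variable have total weight $2^{-a}$. Dually, each class of $G$ receives total weight $1$. Each of these cuts has $2^b$ elements, and those containing a given variable have total weight $2^{b-j}$. Consequently, the neighbors of any vertex have total weight at most
\[
2^{j-a}\,2^{b-j}=2^b\,2^{-a}\leq\tfrac12 .
\]
The neighbors of $2(m-1)$ vertices thus have weight at most $m-1$, so they cannot cover $m$ classes.

By Haxell's theorem, we can choose one vertex from each class so that every chosen true set is disjoint from every chosen cut. Let $U$ be the union of the chosen true sets. It makes all subformulas of height $j$ true in $F$ and false in $G$. Hence $U$ is true for $F$ and false for $G$, and $F\not\leq G$.
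\end{proof}

Notice that Theorem~\ref{polar} concerns underlying channels that may differ from one another. It does not exclude further degradations between $A_\alpha(W)$ and $A_\beta(W)$ that rely on all of them being copies of one $W$.

\section{Conclusions}\label{sec6}

We have studied the degradations between Arikan transformations that hold for all symmetric underlying channels. Erasure patterns decide them when the better transformation is thin, and when there are at most seven channels. For arbitrary transformations, erasure patterns decide the comparison of the smallest crossover probabilities.

While the equivalences between Arikan transformations reduce to commutativity and associativity, the degradations are coNP-hard to recognize and have no finite basis under substitution. Among the indices of a polar code over non-identical, arbitrarily permuted channels, however, (\ref{mix}) and (\ref{medial}) already give all comparable pairs.

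We have not settled whether $F\leq G$ implies $F\preccurlyeq G$ for every formula $G$. A counterexample would need at least eight channels and a formula $G$ that is not thin, and by Theorem~\ref{top} it could not be detected by the smallest crossover probability. The example following Theorem~\ref{thin} shows that a proof would have to use more than the linearity of $S_G$.

\begin{thebibliography}{99}

\bibitem{Arikan09} E. Arikan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' {\it IEEE Trans. Inf. Theory,} vol. 55, no. 7, pp. 3051--3073, 2009.

\bibitem{Jiao25} Y. Jiao, X. Cheng, Y. Tang and M. Xu, ``On the synthetic channels in polar codes over binary-input discrete memoryless channels,'' arXiv:2506.04163, 2025.

\bibitem{Schurch16} C. Sch\"urch, ``A partial order for the synthesized channels of a polar code,'' in {\it Proc. IEEE Int. Symp. Inf. Theory,} pp. 220--224, 2016.

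\bibitem{Bardet16} M. Bardet, V. Dragoi, A. Otmani and J.-P. Tillich, ``Algebraic properties of polar codes from a new polynomial formalism,'' in {\it Proc. IEEE Int. Symp. Inf. Theory,} 2016; arXiv:1601.06215.

\bibitem{Mondelli19} M. Mondelli, S. H. Hassani and R. L. Urbanke, ``Construction of polar codes with sublinear complexity,'' {\it IEEE Trans. Inf. Theory,} vol. 65, no. 5, pp. 2782--2791, 2019.

\bibitem{Wu19} W. Wu and P. H. Siegel, ``Generalized partial orders for polar code bit-channels,'' {\it IEEE Trans. Inf. Theory,} vol. 65, no. 11, pp. 7114--7130, 2019.

\bibitem{Wang23} H.-P. Wang and C.-W. Chin, ``Density devolution for ordering synthetic channels,'' arXiv:2304.07667, 2023.

\bibitem{PW20} Y. Polyanskiy and Y. Wu, ``Application of the information-percolation method to reconstruction problems on graphs,'' {\it Math. Stat. Learn.,} vol. 2, no. 1, pp. 1--24, 2019.

\bibitem{RP19} H. Roozbehani and Y. Polyanskiy, ``Low density majority codes and the problem of graceful degradation,'' arXiv:1911.12263, 2019.

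\bibitem{Str12} L. Stra{\ss}burger, ``Extension without cut,'' {\it Ann. Pure Appl. Logic,} vol. 163, no. 12, pp. 1995--2007, 2012.

\bibitem{DS16} A. Das and L. Stra{\ss}burger, ``On linear rewriting systems for Boolean logic and some applications to proof theory,'' {\it Log. Methods Comput. Sci.,} vol. 12, no. 4, 2016; arXiv:1610.08772.

\bibitem{DR23} A. Das and A. Rice, ``Enumerating independent linear inferences,'' {\it Log. Methods Comput. Sci.,} vol. 19, no. 2, 2023; arXiv:2111.05209.

\bibitem{GG11} M. C. Golumbic and V. Gurvich, ``Read-once functions,'' in Y. Crama and P. L. Hammer, {\it Boolean Functions: Theory, Algorithms, and Applications.} Cambridge Univ. Press, 2011.

\bibitem{BL88} J. Benaloh and J. Leichter, ``Generalized secret sharing and monotone functions,'' in {\it Proc. CRYPTO '88,} LNCS 403, pp. 27--35, 1990.

\bibitem{KOV17} P. Kairouz, S. Oh and P. Viswanath, ``The composition theorem for differential privacy,'' {\it IEEE Trans. Inf. Theory,} vol. 63, no. 6, pp. 4037--4049, 2017.

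\bibitem{Koz18} A. Kozachinskiy, ``Recognizing read-once functions from depth-three formulas,'' arXiv:1802.03815, 2018.

\bibitem{Hax95} P. E. Haxell, ``A condition for matchability in hypergraphs,'' {\it Graphs Combin.,} vol. 11, pp. 245--248, 1995.

\bibitem{Hax11} P. Haxell, ``On forming committees,'' {\it Amer. Math. Monthly,} vol. 118, no. 9, pp. 777--788, 2011.

\end{thebibliography}
\end{document}
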